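# For valid generalization, the size of the weights can be measured in any $\ell_p$ operator norm with $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett proved that a sigmoid network generalizes, however many units it has, if the magnitudes of the weights entering each unit have a bounded sum. That condition says that each weight matrix is a bounded operator on $\ell_\infty$. This paper shows that, for smooth sigmoids, $\ell_\infty$ can be replaced by $\ell_p$ for any $p>2$. Take a network of depth $\ell$ whose matrices have operator norm at most $A$ on $\ell_p$, with inputs in the unit ball of $\ell_p$. Up to log factors, its misclassification probability exceeds its error at margin $\gamma$ on $m$ training examples by at most $\sqrt{(\ell A^\ell)^{C}\gamma^{-2p/(p-2)}/m}$, where $C$ depends only on $p$. The widths and the input dimension do not appear, and the exponent of $A$ is linear in the depth. The exponent of $\gamma$ is optimal, and for $p=2$ no bound polynomial in $\ell A^\ell/\gamma$ is possible. We also determine the fat-shattering dimension of these networks at small margins, to leading order in the exponent.

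## 1 Introduction

Bartlett [5] considered sigmoid networks of depth $\ell$ on $n$ inputs, in which the weight vector of each unit has $\ell_1$ norm at most $A$. At a fixed margin, and ignoring log factors, he obtained the rate $(cA)^{\ell(\ell+1)/2}\sqrt{(\log n)/m}$ for any number of units. Contraction arguments later reduced the first factor to $(cA)^\ell$ [7, 12], and Golowich, Rakhlin and Shamir [9] obtained $A^\ell\sqrt{(\ell+\log n)/m}$. These arguments treat the input to a unit as a scaled convex combination of the units below it.

The largest $\ell_1$ norm of a row of a matrix is its operator norm on $\ell_\infty$. It is natural to ask whether other operator norms would serve. They allow for cancellation, which the $\ell_1$ condition ignores. For example, when $p\ge2$, an $N\times N$ Hadamard matrix divided by $N^{1-1/p}$ is a contraction on $\ell_p$, although its Frobenius norm and the $\ell_1$ norms of its rows all equal $N^{1/p}$.

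Most bounds that involve operator norms also involve a second norm, which can grow with the width [6, 10, 13]. The closest earlier work is that of Vardi, Shamir and Srebro [15], for $p=2$. They show that the operator norm alone is not enough when the activation has a corner. They also show that it is enough for one hidden layer when the activation is given by a convergent power series, and for deeper networks when it is a power function.

This paper treats smooth sigmoids, every depth, and every $2<p<\infty$. We show that a sample size polynomial in the product of the operator norms suffices. The reason is that, for $p>2$, only a bounded number of units in any layer can individually have much influence on the output, however wide or deep the network is.

Section 2 states the bound on misclassification probability. Section 3 gives upper and lower bounds on the fat-shattering dimension, and Section 4 contains the proofs.

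## 2 Notation and a bound on misclassification probability

Unless stated otherwise, $2<p<\infty$. Put
$$q=\frac p{p-1},\qquad \kappa=\frac{2p}{p-2},\qquad\text{so that}\qquad \frac1\kappa=\frac12-\frac1p .$$
For a matrix $W$, write $\|W\|=\sup\{\|Wv\|_p:\|v\|_p\le1\}$. Each row of $W$ has $\ell_q$ norm at most $\|W\|$. Fix $\ell\ge2$ and $A,B\ge1$, let $X=\{x\in\mathbb R^n:\|x\|_p\le B\}$, and define
$$K_k=BA^k,\qquad K=K_\ell,\qquad \Lambda=\prod_{k=1}^{\ell-1}(1+K_k).$$

Call $\phi:\mathbb R\to\mathbb R$ *regular* if it is 1-Lipschitz, $\phi(0)=0$, and for some $\lambda\in[-1,1]$ we have $|\phi'(t)-\lambda|\le|t|$ for almost every $t$. A network computes
$$z_1=W_1x,\qquad z_{k+1}=W_{k+1}\phi_k(z_k)\quad(1\le k<\ell).$$
Here $\phi_k$ applies a regular function $\phi_{k,r}$ to coordinate $r$, and $W_\ell$ has one row. Let $H$ be the class of all functions $x\mapsto z_\ell(x)+b$ with $|b|\le2K$ and $\|W_k\|\le A$ for every $k$. The widths are arbitrary, and so is the regular function used at each unit.

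This class covers the usual networks with unrestricted offsets. Suppose that $\sigma$ and $\sigma'$ are 1-Lipschitz, as they are for $\tanh$ and the logistic function. Subtracting from each unit its value at $x=0$ turns its activation into $t\mapsto\sigma(t+b')-\sigma(b')$ for some $b'$, and this function is regular. Since $|z_\ell|\le K$, an output offset larger than $2K$ in magnitude can be reduced to $\pm2K$ without changing either of the errors defined next.

For a distribution $P$ on $X\times\{-1,1\}$ and $m$ independent examples $(x_i,y_i)$ drawn from it, let
$$\mathrm{er}_P(h)=P\{\mathrm{sgn}(h(x))\ne y\},\qquad \widehat{\mathrm{er}}_\gamma(h)=\frac1m\left|\{i:y_ih(x_i)<\gamma\}\right|.$$
The letter $c$ denotes absolute constants, and $C$ denotes constants that depend only on $p$ and the parameter $\alpha$ below. Their values can change from line to line.

**Theorem 1** *Let $2<\alpha\le\kappa$, $0<\gamma<1$ and $0<\delta<1/2$, and put*
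$$D=\min\left\{\gamma^{-\kappa},\ \Lambda^{4/p}\gamma^{-\alpha}\right\}.\tag{1}$$
*With probability at least $1-\delta$, every $h$ in $H$ satisfies*
$$\mathrm{er}_P(h)\le\widehat{\mathrm{er}}_\gamma(h)+\sqrt{\frac2m\left(\big(\ell K\ln(4m/\gamma)\big)^C D+\ln\frac2\delta\right)}.$$

### 2.1 Comments

The first term in (1) gives the rate in the abstract. In particular, the sample size is polynomial in the depth when $A=1$. The second term is smaller only at small margins. Formally setting $p=\infty$ gives $D=\gamma^{-2}$, the known dependence under the $\ell_1$ condition [9].

Some assumption beyond the Lipschitz condition is needed for every finite $p$, as [15] showed for $p=2$. Take the activation $\min\{1,\max\{t,0\}\}$. Index $N=2^d$ coordinates by $\zeta\in\{-1,1\}^d$, and let $x_i(\zeta)=N^{-1/p}\zeta_i$. For $S\subseteq\{1,\dots,d\}$, let $W_1$ average over the variables $\zeta_i$ with $i\notin S$. This contraction fixes $x_i$ for $i\in S$ and annihilates the other points. With all output weights equal to $N^{-1/q}$, the output is $1/2$ on $S$ and $0$ elsewhere. Thus arbitrarily large sets can be labelled at will with a constant margin.

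## 3 The fat-shattering dimension under operator norm bounds

Points $x_1,\dots,x_d$ are $\gamma$-shattered by $H$ if there are thresholds $\vartheta_i$ such that, for every $y\in\{-1,1\}^d$, some $h\in H$ has $y_i(h(x_i)-\vartheta_i)\ge\gamma$ for all $i$. The largest such $d$ is $\mathrm{fat}_H(\gamma)$.

An $\eta$-cover of $T\subseteq\mathbb R^m$ is a set of vectors such that each element of $T$ is within $\eta$ of one of them in every coordinate. Let $\mathcal N(T,\eta)$ be the least size of such a cover, and let $\mathcal N_\infty(H,\eta,m)$ be its maximum over the restrictions of $H$ to $m$ points. The following estimate is the main step.

**Theorem 2** *For $\alpha$, $\gamma$ and $D$ as in Theorem 1, and all $m$ and $n$,*
$$\ln\mathcal N_\infty(H,\gamma/4,m)\le\big(\ell K\ln(4m/\gamma)\big)^C D .$$

**Corollary 3** *Under the same conditions, $\mathrm{fat}_H(\gamma)\le\big(\ell K\ln(4/\gamma)\big)^CD$.*

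Both terms in (1) describe real behaviour, even for the standard sigmoid.

**Theorem 4** *For each $2\le p<\infty$ there is a constant $C=C(p)$ with the following property. If $\Theta=K/(C^\ell\gamma)\ge1$ and $n$ is large enough, the $\tanh$ networks in $H$ with no offsets $\gamma$-shatter at least*
$$\frac14\min\left\{\Theta^\kappa,\ (C\ell)^{-2\ell}\Lambda^{4/p}\Theta^2\right\}$$
*points, with all thresholds zero. For $p=2$ the first term is omitted.*

**Corollary 5** *Fix $2<p<\infty$, $A>1$, $B\ge1$ and $\beta>0$. Then*
$$\lim_{\ell\to\infty}\frac1{\ell^2}\log_A\ \sup_n\ \mathrm{fat}_H\big(A^{-\beta\ell^2}\big)=\min\left\{\frac{2p}{p-2}\,\beta,\ \ 2\beta+\frac2p\right\}.$$

### 3.1 Comments

Theorem 4 also limits any bound like Theorem 1. Let $P$ be uniform on $d$ points shattered with zero thresholds, and give them all the label $1$. If $m\le d/2$, some network has $\widehat{\mathrm{er}}_\gamma(h)=0$ and $\mathrm{er}_P(h)\ge1/2$.

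Taking $\beta$ small in Corollary 5 shows that $\kappa$ is the least exponent of $1/\gamma$ compatible with a factor polynomial in $\ell K$. Taking $\beta$ large shows that a rate proportional to $1/(\gamma\sqrt m)$ must carry a factor of at least $A^{(1-o(1))\ell^2/p}$. So an exponent quadratic in the depth, as in [5], can be removed at $p=\infty$, but at finite $p$ it can only be traded for a higher power of the margin.

At $p=2$ even this trade is impossible. For large $A$, Theorem 4 gives $A^{(1-o(1))\ell^2}$ shattered points at margin $1/2$.

We have not determined the best power of $K$. With $\alpha=\kappa$, the proof gives the power $2+\kappa(1+p^2/2)$, while Theorem 4 shows that at least $\kappa$ is needed. Both are of order $1/(p-2)$ as $p$ decreases to $2$. They are far apart for large $p$, and our results do not sharpen the known bounds at $p=\infty$ itself.

## 4 Proofs

### 4.1 Proofs of Theorem 1 and the corollaries

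We use the following consequence of Lemma 6 of [5]. That lemma is stated for $\gamma/2$-covers of the class truncated to $[-\gamma,\gamma]$, and truncation does not increase covering numbers.

**Lemma 6 (Bartlett)** *With probability at least $1-\delta$, every $h\in H$ satisfies*
$$\mathrm{er}_P(h)\le\widehat{\mathrm{er}}_\gamma(h)+\sqrt{\frac2m\ln\frac{2\mathcal N_\infty(H,\gamma/4,2m)}\delta}.$$

Together with Theorem 2, this gives Theorem 1.

If $d$ points are $\gamma$-shattered, a $\gamma/4$-cover on them has at least $2^d$ elements. Hence $d\ln2\le(\ell K\ln(4d/\gamma))^CD$. Bounding the power of the logarithm by a constant times $\sqrt{4d/\gamma}$, and using $D\le\gamma^{-\kappa}$, gives $d\le(\ell K/\gamma)^{C}$. Substituting this back into the logarithm proves Corollary 3.

For Corollary 5, note that $\log_A\Lambda=\ell^2/2+O(\ell)$ and $\log_AK=O(\ell)$. Theorem 4 gives the lower limit. Corollary 3 bounds the upper limit by $\min\{\kappa\beta,\alpha\beta+2/p\}$, and we let $\alpha$ decrease to $2$.

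### 4.2 Proof of Theorem 2

We split each activation into a nearly linear part and a part that vanishes near zero. At any input, the second part is nonzero at few units, and we encode it only at the influential ones. The nearly linear parts are handled by a fixed-point iteration, whose length depends on the accuracy rather than the depth.

Divide $x$ by $B$, each $W_k$ by $A$, and layer $k$ by $K_k$. We obtain a *normalized network*, in which $\|x\|_p\le1$, $\|W_k\|\le1$, and each $\phi_{k,r}$ is 1-Lipschitz, vanishes at zero, and satisfies
$$|\phi_{k,r}'(t)-\lambda_{k,r}|\le K_k|t|\quad\text{for almost every }t.\tag{2}$$
Its output is the original $z_\ell$ divided by $K$. We pad vectors and matrices with zeros when their sizes differ. Let $L_k$ be the diagonal matrix with entries $\lambda_{k,r}$, and for $0\le k<j\le\ell$ put
$$V_{jk}=W_jL_{j-1}W_{j-1}\cdots L_{k+1}W_{k+1}.$$
Then $\|V_{jk}\|\le1$.

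**Influences.** Let $\mathcal G_j$ be the set of diagonal matrices $G$ with entries in $[-1,1]$ for which the diagonal of $G-L_j$ has $\ell_p$ norm at most $K_j$. For $1\le k<\ell$, consider the row vectors
$$g_k=W_\ell G_{\ell-1}W_{\ell-1}\cdots G_{k+1}W_{k+1},\qquad G_j\in\mathcal G_j.$$
The *influence* $I_{k,r}$ is the largest magnitude of the $r$th entry of such a vector.

Let $F_k(v)$ be the output of the network when the outputs of layer $k$ are set to $v$. If $\|v\|_p,\|v'\|_p\le1$, then
$$|F_k(v)-F_k(v')|\le\sum_rI_{k,r}|v_r-v'_r|.\tag{3}$$
To see this, note that the resulting inputs $z,z'$ to any later layer $j$ lie in the unit ball. We can write $\phi_j(z)-\phi_j(z')=G_j(z-z')$, where $G_j$ holds the secant slopes, with $\lambda_{j,r}$ used when $z_r=z'_r$. By (2), the $r$th slope is within $K_j(|z_r|+|z_r'|)/2$ of $\lambda_{j,r}$. So $G_j\in\mathcal G_j$, and (3) follows.

Permuting the units in a layer changes neither the output nor the norms. We may therefore number each layer in order of decreasing influence.

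**Lemma 7** *With this numbering, $I_{k,r}\le J_r$, where $J_r=r^{-1/2}\min\{r,\Lambda^2\}^{1/p}$.*

*Proof.* For vectors $v_1,\dots,v_r$, consider
$$\Big\|\Big(\sum_{i\le r}v_i^2\Big)^{1/2}\Big\|_p,$$
with the square and root taken coordinatewise. This quantity does not increase when one contraction $W$ is applied to all the $v_i$. That is the inequality of Marcinkiewicz and Zygmund [11]. It holds because the $p$th power of the quantity is a fixed multiple of $\mathbf E\|\sum_i\xi_iv_i\|_p^p$, for independent standard normal $\xi_i$. The quantity also does not increase when each $v_i$ is multiplied by its own diagonal matrix with entries in $[-1,1]$.

Start with the first $r$ coordinate vectors of layer $k$, for which the quantity is $r^{1/p}$. Pass the $i$th vector up to the output, using the matrices $G_j$ that attain $I_{k,i}$. We obtain $(\sum_{i\le r}I_{k,i}^2)^{1/2}\le r^{1/p}$, so $I_{k,r}\le r^{1/p-1/2}$. This proves the lemma for $r\le\Lambda^2$.

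For larger $r$, replacing $G_{k+1},G_{k+2},\dots$ in turn by $L_{k+1},L_{k+2},\dots$ gives
$$g_k=V_{\ell k}+\sum_{k<j<\ell}g_j(G_j-L_j)V_{jk}.$$
By Hölder's inequality,
$$I_{k,r}\le|(V_{\ell k})_r|+\sum_{k<j<\ell}K_j\Big(\sum_iI_{j,i}^q\,|(V_{jk})_{ir}|^q\Big)^{1/q}.$$
Take the $\ell_q$ norm over $r$. The rows of $V_{jk}$ have $\ell_q$ norm at most $1$, so
$$\|I_k\|_q\le1+\sum_{k<j<\ell}K_j\|I_j\|_q .$$
Downward induction gives $\|I_k\|_q\le\prod_{k<j<\ell}(1+K_j)\le\Lambda$. Hence $I_{k,r}\le\Lambda r^{-1/q}$, which is at most $r^{-1/2}\Lambda^{2/p}$ when $r\ge\Lambda^2$. ∎

**One nonlinear step.** Fix the sample $x_1,\dots,x_m$, and identify real functions with vectors in $\mathbb R^m$. With independent uniform signs $\varepsilon_i$, define
$$\rho(T)=\max_{\emptyset\ne S\subseteq\{1,\dots,m\}}|S|^{-1/2}\,\mathbf E\sup_{z\in T}\Big|\sum_{i\in S}\varepsilon_iz(x_i)\Big|.$$
We use the following form of a result of Alon, Ben-David, Cesa-Bianchi and Haussler [2] (see [4, Theorem 12.8], and [1, 3] for recent refinements of the surrounding theory).

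**Lemma 8** *If $T\subseteq[-2,2]^m$ and $0<\eta\le1$, then $\ln\mathcal N(T,\eta)\le c\,(1+\mathrm{fat}_T(\eta/4))\ln^2(2m/\eta)$.*

On an $\eta$-shattered set $S$, the expectation defining $\rho(T)$ is at least $\eta|S|$. Thus $\mathrm{fat}_T(\eta)\le\rho(T)^2/\eta^2$. If $\rho\ge\max\{1,\rho(T)\}$, Lemma 8 therefore gives
$$\ln\mathcal N(T,\eta)\le c\,\rho^2\eta^{-2}\ln^2(2m/\eta).\tag{4}$$

Two elementary facts about covers will be used. First, the 2-Lipschitz functions on $[-2,2]$ that vanish at zero have a uniform $\eta$-cover of size $e^{c/\eta}$. Second, if $|w-z|\le\eta/2$, then $\mathrm{sgn}(w)(|w|-\eta/2)_+$ lies between $0$ and $z$ and is within $\eta$ of $z$. So an $\eta/2$-cover yields a *one-sided* $\eta$-cover of no greater size, in which each coordinate of the approximation lies between zero and the coordinate it approximates.

The next lemma adapts the way Srebro, Sridharan and Tewari [14] use sup-norm covers to analyse smooth losses.

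**Lemma 9** *Let $T\subseteq[-2,2]^m$ and $\rho\ge\max\{1,\rho(T)\}$. Let $T'$ consist of the finite sums $\sum_rv_r\omega_r(z_r)$ in which*

- *$\|v\|_q\le1$;*
- *$z_r\in T$ for all $r$, and $\sum_r|z_r(x_i)|^p\le2^p$ for all $i$;*
- *each $\omega_r$ is Lipschitz, with $\omega_r(0)=0$ and $|\omega_r'(t)|\le K|t|$ almost everywhere.*

*Then $\rho(T')\le cK\rho\ln^2(2m)$.*

*Proof.* By scaling, take $K=1$. Fix $S$, and take inner products and Euclidean norms in $\mathbb R^S$. Let $\Gamma$ be the supremum of $|\langle\varepsilon,\omega(z)\rangle|/\|z\|_2$ over all permitted $\omega$ and all $z\in T$ that are nonzero on $S$. The inequalities of Hölder and Minkowski give
$$\Big|\Big\langle\varepsilon,\sum_rv_r\omega_r(z_r)\Big\rangle\Big|\le\Gamma\Big(\sum_r\|z_r\|_2^p\Big)^{1/p}\le\Gamma\Big(\sum_{i\in S}\Big(\sum_r|z_r(x_i)|^p\Big)^{2/p}\Big)^{1/2}\le2\Gamma\sqrt{|S|}.$$
It remains to bound $\mathbf E\Gamma$, which we do by chaining.

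Write $\omega(t)=t\varphi(t)$ with $\varphi(0)=0$. Since $|\omega(t)|\le t^2/2$, the function $\varphi$ is $3/2$-Lipschitz. For $0\le j\le j_0=\lceil\frac12\log_2m\rceil$, let $z^j$ approximate $z$ from a one-sided $2^{-j}$-cover of $T$, and let $\varphi^j$ approximate $\varphi$ from a uniform $2^{-j}$-cover. Put $w^j=z^j\varphi^j(z^j)$ and $w^{-1}=0$. For $j\ge0$, in each coordinate,
$$|w^j-\omega(z)|\le2^{-j}|z^j|+|\omega(z^j)-\omega(z)|\le2^{1-j}|z|.$$
The final bound also holds for $j=-1$, since $|\omega(z)|\le|z|$. Hence $\|w^j-w^{j-1}\|_2\le6\cdot2^{-j}\|z\|_2$.

By (4), the number $N_j$ of possible differences $w^j-w^{j-1}$ satisfies $\ln(2N_j)\le c\,4^j\rho^2\ln^2(2m)$. The expected maximum of $|\langle\varepsilon,\cdot\rangle|$ over $N_j$ unit vectors is at most $\sqrt{2\ln(2N_j)}$. Bounding the remainder $\omega(z)-w^{j_0}$ by the Cauchy–Schwarz inequality, we get
$$\mathbf E\Gamma\le\sum_{j=0}^{j_0}6\cdot2^{-j}\sqrt{2\ln(2N_j)}+2^{1-j_0}\sqrt m\le c\rho\ln^2(2m).\qquad∎$$

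Applying Lemma 9 once per layer would cost the whole product $\Lambda$. We apply it only to the nearly linear parts.

**The nearly linear parts.** For a large absolute constant $c_1$, set
$$Q=c_1\ell\sqrt p\,K\ln^2(2m),\qquad u=\frac2{\alpha-2},\qquad a=Q^{-u-1}.$$
Write each activation as
$$\phi(t)=\lambda t+\omega(t)+\chi(t),$$
where $\omega(0)=\chi(0)=0$, $\omega'=(\phi'-\lambda)1_{\{|t|\le a\}}$ and $\chi'=(\phi'-\lambda)1_{\{|t|>a\}}$. Then $\omega$ is $Ka$-Lipschitz and is permitted in Lemma 9. The function $\chi$ is 2-Lipschitz and vanishes on $[-a,a]$. The function $\bar\phi(t)=\lambda t+\omega(t)$ is 1-Lipschitz, since its derivative is either $\phi'$ or $\lambda$.

Suppose that $k\le\ell$, and that $s_1,\dots,s_{k-1}$ are fixed vector-valued functions on the sample with $\|s_j(x_i)\|_p\le2$. They will stand in for the terms $\chi$. For any normalized network, define
$$\tilde z_1=W_1x,\qquad\tilde z_{j+1}=W_{j+1}\big(\bar\phi_j(\tilde z_j)+s_j\big)\quad(j<k).\tag{5}$$
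Let $T(s_1,\dots,s_{k-1})$ be the set of all coordinates of $\tilde z_k$, over all normalized networks for which $\|\tilde z_j(x_i)\|_p\le1$ for every $i$ and every $j\le k$.

**Lemma 10** *For $0<\eta\le1$,*
$$\ln\mathcal N(T(s_1,\dots,s_{k-1}),\eta)\le CQ^2\eta^{-\alpha}\ln^2(2m/\eta).$$

*Proof.* Put $s_0(x)=x$. Expanding the linear terms in (5) gives
$$\tilde z_j=\sum_{0\le j'<j}V_{jj'}s_{j'}+\sum_{1\le j'<j}V_{jj'}\,\omega_{j'}(\tilde z_{j'})\qquad(j\le k).$$
Set $z_j^{(0)}=0$, and define $z_j^{(\nu+1)}$ by the right-hand side with $z_{j'}^{(\nu)}$ in place of $\tilde z_{j'}$. Since $\ell Ka\le Q^{-u}$, induction gives
$$\|z_j^{(\nu)}(x_i)-\tilde z_j(x_i)\|_p\le Q^{-u\nu}.$$
In particular, $\|z_j^{(\nu)}(x_i)\|_p\le2$.

Let $T_\nu$ be the set of all $v\cdot z_j^{(\nu)}$ with $\|v\|_q\le1$ and $j\le k$, over the same networks. It lies in $[-2,2]^m$ and contains every coordinate of every $z_j^{(\nu)}$. The inequalities of Khintchine and Minkowski give
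$$\mathbf E\Big\|\sum_{i\in S}\varepsilon_is_j(x_i)\Big\|_p\le2\sqrt{p|S|}.$$
Also $\|V_{jj'}^\top v\|_q\le1$. So Lemma 9 yields
$$\rho(T_{\nu+1})\le2\ell\sqrt p+c\ell K\ln^2(2m)\max\{1,\rho(T_\nu)\}.$$
If $c_1$ is large enough, it follows that $\rho(T_\nu)\le Q^\nu$.

Take the least $\nu$ with $Q^{-u\nu}\le\eta/2$, so that $Q^\nu\le Q(2/\eta)^{1/u}$. An $\eta/2$-cover of $T_\nu$ is an $\eta$-cover of $T(s_1,\dots,s_{k-1})$. Now apply (4), and note that $2+2/u=\alpha$. ∎

**The cover.** We build the cover from the bottom layer upwards, as in [6]. Put
$$\theta=\frac{\gamma a^p}{16\ell K},\qquad\eta_r=\frac\theta{J_r}.$$
The sequence $\eta_r$ increases from $\eta_1=\theta$. Let $R$ be the number of $r$ with $\eta_r<2$. Since $J_r\le r^{-1/\kappa}$, we have $R\le(2/\theta)^\kappa$.

Take a normalized network, numbered by influence. We choose $s_1,\dots,s_{\ell-1}$ in turn, maintaining $\|s_j\|_p\le2$ and $\|\tilde z_j\|_p\le1$ on the sample.

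Suppose that $s_1,\dots,s_{k-1}$ have been chosen. Each $\chi_{k,r}(\tilde z_{k,r})$ is a 2-Lipschitz function that vanishes at zero, composed with an element of $T(s_1,\dots,s_{k-1})$. For $r\le R$, cover the Lipschitz functions to accuracy $\eta_r/4$ and the inner class to accuracy $\eta_r/8$, using centres in $[-1,1]^m$. This gives an $\eta_r/2$-cover of the compositions. By Lemma 10, we obtain a one-sided $\eta_r$-cover whose size has logarithm at most
$$CQ^2\eta_r^{-\alpha}\ln^2(2m/\theta).\tag{6}$$
This cover depends on the network only through $s_1,\dots,s_{k-1}$. Let $s_{k,r}$ be the element that approximates $\chi_{k,r}(\tilde z_{k,r})$. For $r>R$, let $s_{k,r}=0$.

For every $r$, at every sample point, $s_{k,r}$ lies between $0$ and $\chi_{k,r}(\tilde z_{k,r})$ and is within $\eta_r$ of the latter. For $r>R$ this holds because $|\chi_{k,r}(\tilde z_{k,r})|\le2\le\eta_r$. Hence $\|s_k\|_p\le2$. Moreover, each coordinate of
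$$\tilde h_k=\bar\phi_k(\tilde z_k)+s_k$$
lies between those of $\bar\phi_k(\tilde z_k)$ and $\phi_k(\tilde z_k)$. So $\|\tilde z_{k+1}\|_p\le\|\tilde h_k\|_p\le\|\tilde z_k\|_p\le1$, and the construction continues.

The error telescopes:
$$z_\ell-\tilde z_\ell=\sum_{k=1}^{\ell-1}\Big(F_k(\phi_k(\tilde z_k))-F_k(\tilde h_k)\Big).$$
At a sample point, the two arguments of $F_k$ differ only in coordinates with $|\tilde z_{k,r}|>a$, and there are at most $a^{-p}$ of these. By (3) and Lemma 7, each contributes at most $J_r\eta_r=\theta$. Therefore
$$|z_\ell-\tilde z_\ell|\le\ell a^{-p}\theta=\frac\gamma{16K}.$$

Finally, approximate $\tilde z_\ell\in T(s_1,\dots,s_{\ell-1})$ to accuracy $\theta$. This costs at most (6) with $r=1$. After undoing the normalization, we have approximated the original $z_\ell$ to within $\gamma/8$. The logarithm of the number of possible outcomes is at most
$$C\ell Q^2\ln^2(2m/\theta)\sum_{r\le R}\eta_r^{-\alpha}.$$
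For $r\le R$ we have the two estimates
$$\eta_r^{-\alpha}\le2^\kappa\eta_r^{-\kappa}\le\frac{2^\kappa\theta^{-\kappa}}r,\qquad\eta_r^{-\alpha}\le\theta^{-\alpha}J_r^2\le\frac{\Lambda^{4/p}\theta^{-\alpha}}r .$$
Since $\sum_{r\le R}1/r\le1+\kappa\ln(2/\theta)$, the logarithm of the count is at most
$$C\ell Q^2\ln^3(2m/\theta)\,\min\{\theta^{-\kappa},\Lambda^{4/p}\theta^{-\alpha}\}.$$
Approximating the offset $b$ to within $\gamma/8$ adds at most $\ln(cK/\gamma)$. Substituting $1/\theta=16\ell KQ^{p(u+1)}/\gamma$ proves Theorem 2. ∎

### 4.3 Proof of Theorem 4

The network first fits the labels within many separate groups of points, and then merges the groups layer by layer. As in the lower bound of [15], random signs keep the weight matrix small and the nonlinearity removes those signs. Here the signs to be removed are supplied by the input.

**Two preliminaries.** First, we may use linear hidden units. Replace such a unit by $N$ $\tanh$ units, multiplying its incoming weights by $N^{-1/p}$ and its outgoing weights by $N^{-1/q}$. No operator norm increases, and the new units together compute $N^{1/p}\tanh(N^{-1/p}t)$, which tends to $t$. So it suffices to achieve margin $2\gamma$ with linear and $\tanh$ units.

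Second, Chevet's inequality [8] bounds the expected norm from $\ell_2$ to $\ell_p$ of an $N\times r$ standard Gaussian matrix by $c(\sqrt r+\sqrt p\,N^{1/p})$. By Jensen's inequality, the same holds for a matrix of random signs. Thus, if $r\le N^{2/p}$, there is an $M\in\{-1,1\}^{N\times r}$ with
$$\|M\|\le C_0N^{1/p}r^{1/2-1/p},\tag{7}$$
where $C_0\ge1$ depends only on $p$.

**The parameters.** For $1\le k<\ell$, let $\bar r_k$ be the largest power of two not exceeding $\max\{1,(K_k/(48\ell))^2\}$. Then $\bar r_k\ge((1+K_k)/(144\ell))^2$, so
$$\prod_k\bar r_k\ge(144\ell)^{-2\ell}\Lambda^2.$$
Let $R$ be the largest power of two with $R\le\prod_k\bar r_k$ and $R^{1-2/p}\le\Theta^2$. Write $R=r_1\cdots r_{\ell-1}$ with positive integers $r_k\le\bar r_k$, and put $r_0=\lfloor\Theta^2R^{2/p-1}\rfloor\ge1$.

We shall shatter $r_0R$ points. This is enough, because
$$r_0R\ge\tfrac12\Theta^2R^{2/p}\ge\tfrac14\min\left\{\Theta^\kappa,\ (144\ell)^{-2\ell}\Lambda^{4/p}\Theta^2\right\},$$
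where we used $2+2\kappa/p=\kappa$. For $p=2$ the first term does not arise.

Index the points by $i=(i_0,\dots,i_{\ell-1})$ with $1\le i_k\le r_k$, write $i_{>k}=(i_{k+1},\dots,i_{\ell-1})$, and fix labels $y_i$. Each layer $k<\ell$, counting the input as layer $0$, will have a *signal part*. We maintain a linear map $U_k$ with $\|U_k\|\le1$ that sends the output of this part, on input $x_i$, to
$$y_i\,\tau_k\,e_{i_{>k}}.\tag{8}$$
Here $e_{i_{>k}}$ is a coordinate vector, and $\tau_k$ does not depend on $i$ and satisfies $0<\tau_k\le A^k\tau_0$.

**The input.** The signal part has one block for each value of $i_{>0}$, with coordinates indexed by $\zeta\in\{-1,1\}^{r_0}$. The point $x_i$ has entries $(B/(24\ell))2^{-r_0/p}\zeta_{i_0}$ in its own block and zeros in the other blocks.

On each block, $U_0$ applies the functional with coefficients $2^{-r_0/q}r_0^{-1/2}\sum_{i_0}y_i\zeta_{i_0}$. Its $\ell_q$ norm is at most $1$, since $q\le2$ and the functions $\zeta_{i_0}$ are orthonormal under the uniform distribution. This gives (8) with $\tau_0=B/(24\ell\sqrt{r_0})$.

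**Layer $k$.** If $r_k=1$, use linear units with weights $AU_{k-1}$. Then $U_k$ is the identity and $\tau_k=A\tau_{k-1}$.

If $r_k>1$, put $N=\lfloor(K_k/(24\ell))^p\rfloor$. Then $N^{1/p}\ge K_k/(48\ell)\ge\sqrt{r_k}$, so we can choose an $N\times r_k$ sign matrix $M$ satisfying (7). Let
$$v=\frac{A\tau_{k-1}}{2C_0(4N)^{1/p}r_k^{1/2-1/p}}.$$
We have $v\le24\ell\tau_0/B\le1$.

For each value of $i_{>k}$, take a block of $4N$ $\tanh$ units, indexed by $(j,\xi,\xi')$ with $j\le N$ and $\xi,\xi'\in\{-1,1\}$. On $x_i$, all blocks but the one indexed by $i_{>k}$ will receive zero. In that block, unit $(j,\xi,\xi')$ will receive
$$\xi\xi'M_{j,i_k}\,y_iv\ +\ 3\cdot1_{\{\xi\ne M_{j,i_k}\}}.\tag{9}$$
The first term is a linear function of the vector (8) for layer $k-1$. By (7) and the choice of $v$, this linear map has norm at most $A/2$.

The second terms form a vector $d_k(i)$ that does not depend on the labels, and
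$$\|d_k(i)\|_p=3(2N)^{1/p}\le\frac{K_k}{4\ell}.$$
Append $2A^{-k}d_k(i)$ to the input $x_i$, in new coordinates. Carry it through $k-1$ layers of linear units with weight $A$, and feed it to layer $k$ with weight $A/2$.

Each appended vector has norm at most $B/(2\ell)$, so $\|x_i\|_p\le B$. The matrix $W_k$ is block diagonal. One block produces the signal part and has norm at most $A$, and the others are $A$ times the identity. Hence $\|W_k\|\le A$.

Let $U_k$ sum the outputs of each block with coefficients $(4N)^{-1/q}\xi'$, so that $\|U_k\|\le1$. By (9), for each $j$ the four outputs, weighted by $\xi'$, add up to
$$y_i\big(2\tanh v-\tanh(3+v)+\tanh(3-v)\big).$$
The bracket lies between $v$ and $2v$, because $0.76v\le\tanh v\le v$ on $[0,1]$ and $0\le\tanh'\le0.08$ on $[2,4]$. So (8) holds with $\tau_k$ between $(4N)^{1/p}v/4$ and $(4N)^{1/p}v/2$. Whether or not $r_k=1$, we therefore have
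$$\frac{A\,r_k^{1/p-1/2}}{8C_0}\,\tau_{k-1}\le\tau_k\le A\tau_{k-1}.$$

**The output.** For $k=\ell-1$ the vector (8) is a scalar. Take $W_\ell=AU_{\ell-1}$. The output on $x_i$ is $y_iA\tau_{\ell-1}$, and
$$A\tau_{\ell-1}\ge\frac{K\,R^{1/p-1/2}}{24\ell(8C_0)^{\ell-1}\sqrt{r_0}}\ge\frac{K}{24\ell(8C_0)^{\ell-1}\Theta}=\frac{C^\ell\gamma}{24\ell(8C_0)^{\ell-1}}\ge2\gamma$$
when $C$ is large enough. The points $x_i$ do not depend on the labels, so they are shattered. ∎
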